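# The cost of confidence in convex stochastic programming on a scenario tree

Claude

*Autonomous unpublished manuscript*

**Abstract**

An algorithm for a stochastic program may sample scenarios at random and succeed with a stated confidence, or it may choose them deterministically and always succeed. Baucke, Downward and Zakeri argued for the second approach when high confidence is required. We determine what each level of confidence costs.

We consider bounded, convex, Lipschitz problems of unrestricted dimension on a balanced tree with $N$ equally likely scenarios, and we count evaluations of a scenario's cost and subgradient. For accuracy $\epsilon\le 1/20$ and every failure probability $\delta\le 1/e$, we find the minimax number of evaluations to within a factor $O(\log(N/\epsilon))$. Apart from a term independent of $\delta$, it passes through five regimes, in which it grows as the powers $1,\ 0,\ 2/3,\ 1/3,\ 0$ of $\ln(1/\delta)$.

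Outside the first regime, the upper bounds are attained by a cutting-plane method that never returns a wrong answer. It stops with exact upper and lower bounds on the optimal value, and bad luck affects only its running time.

*Keywords:* stochastic programming, decomposition, oracle complexity, confidence, finite sums

## 1. Introduction

Sampling methods, from stochastic approximation [9] to stochastic dual dynamic programming [11], are the usual way to handle a large scenario tree. Their guarantees hold at a chosen confidence level. Baucke, Downward and Zakeri [1] proposed instead to keep upper and lower bounds, to visit the scenario on which these disagree most, and to stop when they meet. They proved convergence and gave numerical evidence that this is preferable when the required confidence is high.

Their comparison raises a quantitative question. How many scenario evaluations does the best algorithm need for accuracy $\epsilon$ and confidence $1-\delta$, and how small must $\delta$ be before random sampling stops being useful?

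Write $\ell=\ln(1/\delta)$. For two-stage problems, stochastic approximation needs $O(\ell/\epsilon^2)$ evaluations [9]. Further high-confidence results appear in [3, 16], in models where a scenario cannot be selected and revisited. At the other extreme, Woodworth and Srebro [17] showed that a deterministic method needs $\Omega(N/\epsilon)$ evaluations when there are $N$ scenarios. They matched this bound with a proximal oracle, and their randomised bounds concern expected error. The classical cyclic subgradient method needs $O(N/\epsilon^2)$ evaluations [2]. Iteration bounds for dual dynamic programming [6, 8, 18] concern particular algorithms. We know of no result that describes the passage from the Monte Carlo bound to the deterministic one.

We describe that passage for balanced trees with equally likely scenarios, convex Lipschitz costs and unrestricted dimension. Let $I$ be the number of vertices at which the last decision is made, so that $I=1$ for a two-stage problem. Theorem 4.1 shows that the minimax number of evaluations is

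$$
I/\epsilon^2+N\Phi
$$

to within a factor $O(\log(N/\epsilon))$, where $\Phi$ is given in Table 1. The constants do not depend on the number of stages.

**Table 1:** The number of passes $\Phi$ over the scenarios, in terms of $r=\ell/N$.

| Row | Range | $\Phi$ | $N\Phi$ |
|---|---|---|---|
| 1 | $r\le\epsilon^2$ | $r/\epsilon^2$ | $\ell/\epsilon^2$ |
| 2 | $\epsilon^2\le r\le\epsilon$ | $1$ | $N$ |
| 3 | $\epsilon\le r\le 1$ | $(r/\epsilon)^{2/3}$ | $(N\ell^2/\epsilon^2)^{1/3}$ |
| 4 | $1\le r\le 1/\epsilon$ | $(r/\epsilon^2)^{1/3}$ | $(N^2\ell/\epsilon^2)^{1/3}$ |
| 5 | $r\ge 1/\epsilon$ | $1/\epsilon$ | $N/\epsilon$ |

The main contribution is the three middle rows. For example, take a two-stage problem with $N=\epsilon^{-2}$. Failure probability $e^{-1/\epsilon}$ costs $O(\epsilon^{-2}\ln(1/\epsilon))$ evaluations, whereas the stochastic approximation bound and the deterministic lower bound are both of order $\epsilon^{-3}$. Failure probability $e^{-N}$ costs $\Theta(\epsilon^{-8/3})$.

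The exponents have an informal explanation. In $K$ random passes, an event of probability $\delta$ can hide a fraction $p=r/K$ of the scenarios from each pass. The iterate moves about $K^{-1/2}$ per pass, so the hidden scenarios cause an error of $p/\sqrt K$. If the errors of a repeatedly hidden scenario can be made to add in quadrature, the error falls to $\sqrt p/K$. These two expressions give rows 3 and 4. The main difficulty is to attain the second using subgradients alone.

Several ingredients are borrowed. Our outer iteration is an inexact proximal method of multipliers [12], applied to the scenario splitting of [13]; see [7] for a related scheme. The lower bounds on the objective are those of regularised decomposition [14], and their growth under random sampling is estimated as in [5, 15]. Lemma 3.5 adapts the coin-finding procedure of [4]. The hard instances adapt constructions from [10, 17].

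Section 2 sets out the model and the outer iteration. Section 3 gives the sampling schemes. Section 4 proves the lower bounds and the main theorem, and discusses solution verification.

## 2. Algorithm preliminaries

This section fixes the model and reduces the problem to that of shrinking a computable gap. Throughout, $c$ and $C$ denote positive absolute constants that may change between occurrences, and

$$0<\epsilon\le 1/20,\qquad 0\le\delta\le 1/e .$$

### 2.1. The problem and its lower-bound functions

The tree has $N$ equally likely leaves at a common depth. It is *balanced*, meaning that the $I$ parents of these leaves have $N/I$ leaves each.

A policy $x$ assigns a vector to every non-leaf vertex. Let $x^i$ be the concatenation of the vectors on the path to leaf $i$. We write $\mathbb E_i$ for $N^{-1}\sum_{i=1}^N$ and $|\cdot|$ for the Euclidean norm, and we put $\|x\|^2=\mathbb E_i|x^i|^2$. Every non-leaf vertex has probability at least $1/I$, so

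$$
|x^i|^2\le I\|x\|^2. \tag{2.1}
$$

The problem is

$$
\min_{x\in\mathcal X}\; W(x)=\mathbb E_i\,W_i(x^i). \tag{2.2}
$$

The set $\mathcal X$ holds the dynamics and constraints. It is known, convex and compact, it contains $0$, and $|x^i|\le1$ for all $x\in\mathcal X$ and all $i$. The scenario cost $W_i$, which includes any final recourse, is convex on $\mathcal X^i=\{x^i:x\in\mathcal X\}$.

A *query* names a scenario $i$ and a point $u\in\mathcal X^i$. It returns $W_i(u)$ and a subgradient $g$ with $|g|\le1$. For a two-stage problem this is the subproblem evaluation of [1, Section 2.2]. If paths have radius $R$ and subgradients have length at most $\alpha$, replace $\epsilon$ by $\epsilon/(\alpha R)$.

**Definition 2.1.** For a given tree, $Q(\epsilon,\delta)$ is the least integer with the following property. For every $\mathcal X$, in every dimension, some randomised algorithm makes at most $Q(\epsilon,\delta)$ queries and, on every instance, returns $\hat x\in\mathcal X$ with $W(\hat x)-\min W\le\epsilon$ with probability at least $1-\delta$.

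Each query gives a cut $W_i(u)+\langle g,\cdot-u\rangle$. Let $\underline W_i$ be the maximum of the cuts collected for scenario $i$, and let $\underline W(x)=\mathbb E_i\underline W_i(x^i)$. Each $\underline W_i$ is $1$-Lipschitz, lies below $W_i$, and can only increase as cuts are added. We call $\hat x$ *certified* if

$$W(\hat x)-\min_{\mathcal X}\underline W\le\epsilon .$$

### 2.2. The outer iteration

Fix $\kappa>0$ and put $\eta=\epsilon/2$. The algorithm stores a centre $z\in\mathcal X$, multipliers $\lambda_i$ with $|\lambda_i|\le1$, a policy $y\in\mathcal X$, and points $w_i\in\mathcal X^i$ at which $W_i$ has been queried. All are initially zero. Define

$$
P(w,y)=\mathbb E_i\Big[W_i(w_i)+\langle\lambda_i,y^i-w_i\rangle+\frac{|y^i-w_i|^2}{2\kappa}\Big]+\frac\kappa2\|y-z\|^2,
$$

$$
D=\min_{x\in\mathcal X}\;\underline W(x)+\frac\kappa2\|x-z\|^2,
$$

and let $\check x$ attain $D$. Writing $P=P(w,y)$, set

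$$
S=\frac{\mathbb E_i|y^i-w_i|^2}{2\kappa},\qquad T(x)=S+\frac\kappa2\|x-y\|^2,\qquad T=T(\check x),
$$

$$
\Delta=P-D,\qquad \Gamma=\Delta+T/2 .
$$

The gap $\Delta$ can be negative, because the points $w_i$ need not form a policy.

A *sweep* is a procedure that adds cuts and may propose a new pair $(w',y')$. A proposal is evaluated with $N$ queries and is adopted if it lowers $P$. Thus a sweep never increases $\Delta$. It *succeeds* if it decreases $\Delta$ by at least $c_0\Gamma$, where $c_0=10^{-9}$ and $\Gamma$ is measured before the sweep.

An outer step performs sweeps until

$$
\Delta+T/4\le\eta. \tag{2.3}
$$

It then replaces $z$ by $\check x$, and replaces $\lambda_i$ by the projection of $\lambda_i+(y^i-w_i)/\kappa$ onto the unit ball. The cuts and the pair $(w,y)$ are kept.

A subscript $k$ on $y,z,\Delta,T$ denotes the value when (2.3) is reached in step $k$. After $K=\lceil2\kappa/\epsilon\rceil$ steps, the algorithm evaluates and returns $\hat x=K^{-1}\sum_k y_k$. By (2.3),

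$$
b_k:=\frac\kappa2\|y_k-z_k\|^2+\eta-\Delta_k\;\ge\;\frac\kappa2\|y_k-z_k\|^2+\frac{T_k}4\;\ge\;0. \tag{2.4}
$$

**Lemma 2.1.** *If the algorithm terminates, then $\hat x$ is certified and $\sum_k b_k\le\kappa+K\eta$.*

*Proof.* Let $g_i$ be a subgradient of $W_i$ at $\hat x^i$ with $|g_i|\le1$. Consider the end of one step, and mark updated quantities with $+$. Projection is nonexpansive, so

$$
\langle\lambda_i,y^i-w_i\rangle+\frac{|y^i-w_i|^2}{2\kappa}\ge\langle g_i,y^i-w_i\rangle+\frac\kappa2\big(|\lambda_i^+-g_i|^2-|\lambda_i-g_i|^2\big).
$$

The subgradient inequality at $\hat x^i$ then gives

$$
P\ge W(\hat x)+\mathbb E_i\langle g_i,y^i-\hat x^i\rangle+\frac\kappa2\|y-z\|^2+\frac\kappa2\mathbb E_i\big(|\lambda_i^+-g_i|^2-|\lambda_i-g_i|^2\big).
$$

By strong convexity, every $x\in\mathcal X$ satisfies

$$
D\le\underline W(x)+\frac\kappa2\big(\|x-z\|^2-\|x-z^+\|^2\big). \tag{2.5}
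$$

This remains true when $\underline W$ is replaced by its final value. Substitute both bounds into $P=D+\Delta$ and sum over the steps. The inner products sum to zero, and each telescoping sum contributes at most $\kappa/2$. Hence

$$
K\big(W(\hat x)-\underline W(x)\big)+\sum_k b_k\le\kappa+K\eta .
$$

Take $x$ to minimise $\underline W$. Both terms on the left are nonnegative and $\kappa/K+\eta\le\epsilon$, which proves both claims. □

**Lemma 2.2.** *Suppose that every sweep makes at most $8N$ queries and, conditionally on the past, fails with probability at most $e^{-\sigma}$, where $\sigma\ge4$. Then the algorithm terminates almost surely. For each $\ell\ge1$, with probability at least $1-e^{-\ell}$ it makes at most*

$$
CN\big(\kappa/\epsilon+\ln(1/\epsilon)+\ell/\sigma\big)
$$

*queries. If sweeps never fail, this bound always holds without its last term.*

*Proof.* Within a step, $\Delta$ is bounded below and each success lowers it by at least $c_0\eta$. This gives termination. We now count the successes.

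The update after step $k$ raises $P$ by at most $2S+\frac\kappa2\|y_k-\check x\|^2\le2T_k$. By (2.5), it lowers $D$ by at most

$$\kappa\|z^+-z\|^2\le4T_k+2\kappa\|y_k-z_k\|^2 .$$

By (2.4), step $k+1$ therefore begins with $\Delta\le\eta+24b_k$. It ends with $\Delta\ge\eta-b_{k+1}$, so it contains at most $(24b_k+b_{k+1})/(c_0\eta)$ successes.

The first step begins with $\Delta\le1$. Since $\Gamma\ge\Delta$, at most $1+c_0^{-1}\ln(1/\eta)$ successes bring $\Delta$ down to $\eta$, and at most $b_1/(c_0\eta)$ follow. By Lemma 2.1, the whole run has at most $n_0=\lceil C(\kappa/\epsilon+\ln(1/\epsilon))\rceil$ successes.

Let $n=2n_0+\lceil4\ell/\sigma\rceil$. If more than $n$ sweeps occur, at least half of the first $n$ fail. This has probability at most $2^ne^{-\sigma n/2}\le e^{-\sigma n/4}\le e^{-\ell}$. □

## 3. Sampling the scenario tree

We construct two sweeps from one sampling procedure. In this section $w,y,P,D,\check x,S,T,\Delta,\Gamma$ keep the values they have when the sweep begins. We assume that

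$$
\kappa\ge C_0I/(\epsilon N) \tag{3.1}
$$

for a sufficiently large absolute constant $C_0$, and we put $\gamma=\Gamma/600$. Since (2.3) fails when a sweep is called,

$$
\gamma>\epsilon/1200,\qquad S\le T\le4\Gamma=2400\gamma. \tag{3.2}
$$

### 3.1. Adding cuts at random

Define

$$
v_i=\lambda_i+(y^i-w_i)/\kappa,\qquad c_i(u)=W_i(w_i)+\langle v_i,u-w_i\rangle .
$$

The function $c_i$ would be a valid cut if $w$ minimised $P(\cdot,y)$. In general it is not valid, and we call it a *provisional cut*. For $a\in[0,1]^N$ and $q\in[0,1]$, let

$$
L_a(x)=\mathbb E_i\big[(1-a_i)\underline W_i(x^i)+a_ic_i(x^i)\big]+\frac\kappa2\|x-z\|^2,\qquad M_q(x)=\max_{a\in[0,q]^N}L_a(x).
$$

The *lift* is $\gamma'=\min_{\mathcal X}M_q-D\ge0$. By the minimax theorem there is a saddle point $(x,a)$, which satisfies

$$
L_a(x)=M_q(x)=D+\gamma',\qquad L_a(\xi)\ge D+\gamma'+\frac\kappa2\|\xi-x\|^2\quad(\xi\in\mathcal X). \tag{3.3}
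$$

The function $M_q$ dominates the one that defined $D$, so $\frac\kappa2\|x-\check x\|^2\le\gamma'$. It follows that

$$
T(x)\le2T+2\gamma',\qquad T\le\tfrac32T(x)+3\gamma'. \tag{3.4}
$$

Given a saddle point and a level $\tau>0$, define

$$
G_i=(1-a_i)\big(W_i(x^i)-\underline W_i(x^i)\big),\qquad s_i=\max\{c_i(x^i)-\underline W_i(x^i),0\},
$$

$$
\rho_i=\frac13\Big(1+\frac{|x^i-y^i|^2}{\|x-y\|^2}+\frac{s_i}{\mathbb E_js_j}\Big),\qquad \mu=\mathbb E_i\min\{G_i/\tau,\rho_i\},
$$

where $0/0$ is read as $1$. The numbers $\rho_i/N$ form a probability distribution that is known without further queries. If $i$ is drawn from it, one query reveals

$$Z=\min\{G_i/(\tau\rho_i),1\},$$

and $Z$ has mean $\mu$.

The sampling procedure takes up to $N$ steps. Each step computes a saddle point for the current cuts, draws $i$ as above, and adds the cut of $W_i$ at $x^i$. The procedure stops as soon as the lift is at least $\gamma$. Let $\mu_t$ and $Z_t$ be the quantities at step $t$.

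**Lemma 3.1.** *Except with probability $e^{-N\gamma/\tau}$, either the lift reaches $\gamma$ or $N^{-1}\sum_{t=1}^N\mu_t\le14\gamma/\tau$.*

*Proof.* The new cut and $\underline W_i$ are both $1$-Lipschitz. Adding the cut therefore raises $L_a(\xi)$ by at least $(G_i-2|\xi^i-x^i|)/N$. By (2.1) and (3.3), the lift rises by at least

$$G_i/N-2I/(\kappa N^2).$$

Suppose the lift is still below $\gamma$ after $N$ steps. Then the sampled values of $G_i$ sum to at most $N\gamma+2I/\kappa\le2N\gamma$. Since $\rho_i\ge1/3$, we obtain $\sum_tZ_t\le6N\gamma/\tau$.

A variable $Z\in[0,1]$ with mean $\mu$ satisfies $\mathbb E e^{-Z}\le1-(1-e^{-1})\mu\le e^{-\mu/2}$. Thus $\exp\sum_t(\mu_t/2-Z_t)$, stopped with the procedure, is a supermartingale. By Markov's inequality, $\sum_t(\mu_t/2-Z_t)\le N\gamma/\tau$ except with the stated probability. Combining the two bounds completes the proof. □

### 3.2. The averaging sweep

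Run the sampling procedure with $q=0$ and $\tau=13\sqrt{\Gamma/\kappa}$. If the lift reaches $\gamma$, stop. Otherwise let $\bar x$ be the average of the $N$ policies visited, and propose $y'=\bar x$ and $w_i'=\bar x^i$. When only this sweep is used, $w_i=y^i$ throughout the run.

**Lemma 3.2.** *If $w_i=y^i$ for all $i$, the averaging sweep fails with probability at most $\exp(-cN\sqrt{\kappa\epsilon})$.*

*Proof.* If the lift reaches $\gamma$, then $D$ has risen by $\gamma$ and the sweep succeeds. Suppose it does not.

Every scenario has a cut at $y^i$. At each step, (3.2) and (3.4) give $T(x)\le9\Gamma$, and hence

$$
G_i\le2|x^i-y^i|\le3\rho_i\|x-y\|\le\tau\rho_i .
$$

Thus $\tau\mu_t=\mathbb E_iG_i=W(x)-\underline W(x)$. Outside the exceptional event of Lemma 3.1, convexity gives $P(w',y')\le D+15\gamma$.

We also have $P\ge D+\frac\kappa2\|y-\check x\|^2=D+T$, so $\Delta\ge2\Gamma/3$. The proposal therefore lowers $P$ by at least $2\Gamma/3-15\gamma$, which is a success. Finally, $N\gamma/\tau\ge cN\sqrt{\kappa\epsilon}$ by (3.2). □

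### 3.3. The screening sweep

This sweep lets poorly approximated scenarios stay behind while the others move. The provisional cuts prevent the model from promising gains that depend on those scenarios. We use

$$
q=p:=\min\{1,\kappa^2\},\qquad\tau=\Gamma/(2p).
$$

Put $\psi_i=W_i-c_i$, a convex function that vanishes at $w_i$. Expanding the quadratic part of $P$ gives

$$
P(w',y')=P+\mathbb E_i\psi_i(w_i')+\psi_0(y')+\frac{\mathbb E_i|(w_i'-w_i)-(y'-y)^i|^2}{2\kappa}+\frac\kappa2\|y'-y\|^2, \tag{3.5}
$$

where $\psi_0$ is affine and $\psi_0(y)=0$. Taking $y'=x$ and $w_i'=x^i$ shows that

$$
\mathbb E_ic_i(x^i)+\frac\kappa2\|x-z\|^2=P+\psi_0(x)+T(x). \tag{3.6}
$$

The next two lemmas turn either outcome of the sampling procedure into progress.

**Lemma 3.3.** *Given a saddle point with lift below $\gamma$ and $\mu\le p$, a further $2N$ deterministic queries make the sweep succeed.*

*Proof.* All model quantities refer to the cuts present when the saddle point $(x,a)$ was computed. Query every scenario at $x^i$, and let $B=\{i:G_i>\tau\rho_i\}$. From $\mu\le p$ we get

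$$
\mathbb E_i[\mathbf 1_B\rho_i]\le p,\qquad \mathbb E_i[\mathbf 1_{B^c}G_i]\le\Gamma/2 .
$$

The definition of $\rho_i$ then gives

$$
\mathbb E_i\big[\mathbf 1_B|x^i-y^i|^2\big]\le3p\|x-y\|^2,
$$

$$
\mathbb E_i[\mathbf 1_Bs_i]\le3p\,\mathbb E_is_i=3\big(M_p(x)-M_0(x)\big)\le3\gamma .
$$

Set $a_i'=1$ on $B$ and $a_i'=a_i$ elsewhere. Then $L_{a'}(x)\le L_a(x)+3\gamma\le D+4\gamma$. Replacing each $\underline W_i$ by $W_i$ in $L_{a'}(x)$ adds at most $\Gamma/2$. By (3.6),

$$
\mathbb E_i\big[(1-a_i')\psi_i(x^i)\big]+\psi_0(x)\le-\Delta-T(x)+4\gamma+\Gamma/2. \tag{3.7}
$$

With $\theta=1/20$, propose

$$
y'=y+\theta(x-y),\qquad w_i'=w_i+\theta(1-a_i')(x^i-w_i).
$$

For this proposal,

$$
(w_i'-w_i)-(y'-y)^i=\theta\big[(1-a_i')(y^i-w_i)-a_i'(x^i-y^i)\big].
$$

Moreover, $\mathbb E_i[a_i'|x^i-y^i|^2]\le4p\|x-y\|^2$ and $p\le\kappa^2$. By convexity of the squared norm, the two quadratic terms in (3.5) total at most $5\theta^2T(x)$. Convexity of $\psi_i$, followed by (3.7) and (3.4), gives

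$$
P(w',y')-P\le\theta\big[-\Delta-\tfrac34T(x)+4\gamma+\tfrac12\Gamma\big]\le\theta\big[-\tfrac12\Gamma+\tfrac{11}2\gamma\big]\le-\Gamma/50 .\qquad\square
$$

**Lemma 3.4.** *Given a saddle point with lift $\gamma'\ge\gamma$, a further $2N$ deterministic queries make the sweep succeed.*

*Proof.* We replace the provisional cuts by valid ones, one scenario at a time. Let $(x,a)$ be the saddle point and let $\Lambda_0(\xi)=\frac\kappa4\|\xi-x\|^2$. For $i=1,\dots,N$, minimise

$$
\Lambda_{i-1}(\xi)+\frac{a_i}{4\kappa N}|\xi^i-x^i|^2
$$

over $\mathcal X$, and let $u_i$ be the path of the minimiser in scenario $i$. Query $W_i$ at $u_i$ to obtain a cut $h_i$ with slope $g_i$, and set

$$
\Lambda_i(\xi)=\Lambda_{i-1}(\xi)+\frac{a_i}N\Big[h_i(\xi^i)-c_i(\xi^i)+\frac{|\xi^i-x^i|^2}{4\kappa}\Big].
$$

The function minimised is $\kappa/2$-strongly convex. Using (2.1) and $a_i\le p$, we obtain

$$
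\min\Lambda_i\ge\min\Lambda_{i-1}+\frac{a_i}N\Big[\psi_i(u_i)+\frac{|u_i-x^i|^2}{4\kappa}\Big]-\frac{p^2I|g_i-v_i|^2}{\kappa N^2}.
$$

Now $\mathbb E_i|g_i-v_i|^2\le8+4S/\kappa$ and $p^2\le\min\{1,\kappa\}$. The subtracted terms therefore total at most $I(8+4S)/(\kappa N)$, which is at most $\gamma/4$ by (3.1) and (3.2). Hence

$$
\min\Lambda_N\ge E-\frac\gamma4,\qquad\text{where}\quad E=\mathbb E_i\Big[a_i\Big(\psi_i(u_i)+\frac{|u_i-x^i|^2}{4\kappa}\Big)\Big].
$$

The quadratic terms of $\Lambda_N$ total at most $\frac\kappa2\|\xi-x\|^2$, because $a_i\le\kappa^2$. By (3.3), the updated lower-bound function satisfies

$$
\underline W(\xi)+\frac\kappa2\|\xi-z\|^2\ge L_a(\xi)+\mathbb E_i\big[a_i(h_i-c_i)(\xi^i)\big]\ge D+\gamma'+\Lambda_N(\xi).
$$

If $E\ge-\gamma'/2$, then $D$ has risen by at least $\gamma/4$, and the sweep succeeds.

Otherwise propose $y'=y$ and $w_i'=w_i+\theta a_i(u_i-w_i)$, with $\theta=1/60000$. In (3.5), use convexity of $\psi_i$ and

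$$
|u_i-w_i|^2\le3\big(|u_i-x^i|^2+|x^i-y^i|^2+|y^i-w_i|^2\big).
$$

Since $\theta\le1/6$ and $a_i^2\le a_i\le\kappa^2$, this gives

$$
P(w',y')-P\le\theta E+3\theta^2T(x).
$$

By (3.2) and (3.4), $T(x)\le5000\gamma'$. The right side is thus at most $-\theta\gamma'/4\le-c_0\Gamma$. □

It remains to find a step to which Lemma 3.3 applies. Testing every step would be too expensive, and choosing one at random would fail too often. Put $J=\lceil\log_2N\rceil+1$. The following lemma is proved in Appendix A.

**Lemma 3.5.** *Suppose that at least nine tenths of a finite family of distributions on $[0,1]$ have mean at most $p/2$, and that $m=\lceil96J^2/p\rceil\le N$. With at most $5N$ samples one can find a member with mean at most $p$, except with probability $e^{-N/(8m)}$.*

The screening sweep is as follows. If $p<1$, run the sampling procedure. Should the lift reach $\gamma$, apply Lemma 3.4. Otherwise apply Lemma 3.5 to the distributions of $Z$ at the $N$ stored saddle points, and carry out the construction of Lemma 3.3 at the one selected, if any.

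If $p=1$, then $\mu\le p$ holds automatically. In that case apply Lemma 3.3 or Lemma 3.4 to the initial saddle point, with no sampling.

**Theorem 3.1.** *Assume (3.1), let $\ell\ge1$, and put $Q_0=N\kappa/\epsilon+N\ln(1/\epsilon)$. In each case below, the algorithm terminates almost surely and every policy it returns is certified.*

*(a) With averaging sweeps, it makes at most $C(Q_0+\ell/\sqrt{\kappa\epsilon})$ queries with probability at least $1-e^{-\ell}$.*

*(b) With screening sweeps, $\kappa<1$ and $\kappa^2N\ge C_0J^2$, it makes at most $C(Q_0+\ell J^2/\kappa^2)$ queries with probability at least $1-e^{-\ell}$.*

*(c) With screening sweeps and $\kappa\ge1$, it is deterministic and makes at most $CQ_0$ queries.*

*Proof.* Each sweep makes at most $8N$ queries. By Lemmas 2.1 and 2.2, it suffices to bound the probability that a sweep fails.

For (a), Lemma 3.2 gives $\sigma=cN\sqrt{\kappa\epsilon}$, which is at least $4$ by (3.1).

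For (b), suppose the lift stays below $\gamma$. Outside an event of probability $e^{-pN/300}$, Lemma 3.1 bounds the average of the $\mu_t$ by $28p/600<p/20$. At least nine tenths of them are then at most $p/2$. By Lemmas 3.3–3.5, the sweep fails with probability at most $e^{-pN/300}+e^{-N/(8m)}$. For large $C_0$ we may therefore take $\sigma=c\kappa^2N/J^2\ge4$.

For (c), Lemmas 3.3 and 3.4 show that every sweep succeeds. □

## 4. Lower bounds and the cost of confidence

### 4.1. Three test problems

In each construction the instance is random. A lower bound on the overall failure probability then holds for some fixed instance. The costs are defined on all of $\mathbb R^d$, and the oracle returns the subgradient of least norm. Its answer therefore depends only on the cost near the query point.

Two constructions use uniformly random orthonormal families of at most $k+1$ vectors. We run the algorithm against simplified costs that bring these vectors into use one at a time. Given the vectors already used, an unused vector $e$ is uniform on the unit sphere of a subspace of dimension at least $d-k$. For a point $u$ of the unit ball chosen by that time, Chebyshev's inequality gives

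$$\Pr\big(|\langle e,u\rangle|\ge\zeta/2\big)\le\frac{4}{\zeta^2(d-k)} .$$

For a fixed query budget and fixed $\zeta>0$, the following event thus has probability tending to one as $d\to\infty$, uniformly over algorithms.

**(H)** Every queried or returned decision has inner product of absolute value less than $\zeta/2$ with every vector that is unused when the decision is chosen.

**Lemma 4.1.** $Q(\epsilon,\delta)\ge cI/\epsilon^2$.

*Proof.* Let the budget be $Q$. Put $k=\lfloor2Q/I\rfloor+1$ and $\zeta=k^{-1/2}/(2k+1)$. Each of the $I$ last decisions ranges over the unit ball, and all other decisions are zero. Every leaf below vertex $n$ has the cost

$$
\max_{1\le j\le k}\ \langle e_{n,j},x_n\rangle-j\zeta,
$$

with an independent orthonormal family for each $n$. The minimum of this cost is below $-k^{-1/2}$.

Answer the $t$th query below $n$ using only the pieces $j\le t$. Under (H), the omitted pieces are strictly smaller than piece $t$, so the answers are correct.

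More than half of the $I$ vertices receive fewer than $k$ queries. At each of them $e_{n,k}$ is unused, so the returned decision costs more than $-(k+\frac12)\zeta=-\frac12k^{-1/2}$. The error exceeds $\frac14k^{-1/2}$ with probability tending to one. Thus $k\ge1/(16\epsilon^2)\ge25$, and the claim follows. □

**Lemma 4.2.** $Q(\epsilon,\delta)\ge c\min\{N,\ell/\epsilon^2\}$.

*Proof.* By Lemma 4.1 we may assume $N\ge\epsilon^{-2}$. We may also assume that the algorithm queries exactly $Q\le N/2$ distinct scenarios. Let the only decision be $x\in[-1,1]$, taken at the root, and let $W_i(x)=\pm x$ with independent signs. Write $\Sigma$ for the sum of the observed signs.

Suppose first that the signs are fair. We may assume $\Pr(\hat x\ge0)\ge1/2$, since the other case is symmetric. By Chebyshev's inequality, the event $A=\{\hat x\ge0,\ |\Sigma|\le2\sqrt Q\}$ has probability at least $1/4$.

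Now give the signs mean $\beta=10\epsilon\le1/2$. On $A$, the likelihood ratio of the observations is

$$
(1-\beta^2)^{Q/2}\Big(\frac{1+\beta}{1-\beta}\Big)^{\Sigma/2}\ge e^{-\beta^2Q-3\beta\sqrt Q}\ge e^{-2\beta^2Q-9/4}.
$$

With conditional probability at least $3/4$, the unobserved signs sum to at least $\beta N/2-2\sqrt N$. The sum of all signs then exceeds $5\epsilon N-4\sqrt N\ge\epsilon N$, so any $\hat x\ge0$ has error greater than $\epsilon$.

The failure probability is therefore at least $e^{-4-200\epsilon^2Q}$. Hence $\ell\le4+200\epsilon^2Q$, and Lemma 4.1 gives $\ell\le C\epsilon^2Q$. □

The third problem uses the chain of [17]. Each link is placed in a small random set of scenarios, and we estimate the chance that the algorithm misses each set when it needs it.

**Lemma 4.3.** *Let $k\ge1$ and $1\le m\le N/4$ be integers, and put $R=\lceil4km/N\rceil$. In sufficiently high dimension, every algorithm with at most $k\lfloor N/4\rfloor$ queries has, on some instance, error at least*

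$$
\frac{m}{8N\sqrt{R(k+1)}}
$$

*with probability greater than $e^{-2km}$.*

*Proof.* The only decision is a point $x$ of the unit ball, taken at the root. Choose random orthonormal vectors $e_0,\dots,e_k$ and independent uniform $m$-subsets $B_1,\dots,B_k$ of the scenarios. With $b=(k+1)^{-1/2}$ and $\zeta=b/(2k+1)$, define

$$
\chi_j(x)=\max\{\langle e_{j-1}-e_j,x\rangle-\zeta,\,0\},
$$

$$
W_i(x)=\frac12\max\{b-\langle e_0,x\rangle,0\}+\frac14\Big(\sum_{j:\,i\in B_j}\chi_j(x)^2\Big)^{1/2}.
$$

These costs are convex, nonnegative and $1$-Lipschitz. They all vanish at the unit vector $b\sum_je_j$.

Divide the queries into $k$ rounds of $\lfloor N/4\rfloor$. In round $j$, answer using only the links $\chi_1,\dots,\chi_{j-1}$. The queries of that round are then independent of $B_j$, and $e_j,\dots,e_k$ are unused.

Let $A$ be the event that, for every $j$, the set $B_j$ contains no scenario queried in round $j$ and no scenario that already belongs to $R$ of the earlier sets. At most $N/4+km/R\le N/2$ scenarios are excluded in each round. Thus

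$$
\Pr(A)\ge\Big(\frac{N/2-m}{N-m}\Big)^{km}\ge3^{-km}.
$$

For large $d$, the events $A$ and (H) both hold with probability greater than $e^{-2km}$.

On this event the answers are those of the true instance. Indeed, link $j$ is absent from every cost queried in round $j$, and all later links vanish near the query points. Each scenario also contains at most $R$ links, so the Cauchy–Schwarz inequality gives

$$
\begin{aligned}
W(\hat x)&\ge\frac m{4N\sqrt R}\Big(\max\{b-\langle e_0,\hat x\rangle,0\}+\sum_{j=1}^k\chi_j(\hat x)\Big)\\
&\ge\frac m{4N\sqrt R}\big(b-\langle e_k,\hat x\rangle-k\zeta\big).
\end{aligned}
$$

By (H), the last bracket is at least $b/2$. □

### 4.2. Results

**Theorem 4.1.** *Consider the model of Section 2.1 on a balanced tree with $N$ equally likely scenarios and $I$ last decision vertices. Let $0<\epsilon\le1/20$ and $0\le\delta\le1/e$, and let $\Phi$ be given by Table 1. Then*

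$$
Q(\epsilon,\delta)\ge c\,\big(I/\epsilon^2+N\Phi\big),
$$

*and*

$$
Q(\epsilon,\delta)\le C\,\frac I{\epsilon^2}+CN\cdot
\begin{cases}
\Phi & \text{in rows 1 and 5},\\
\Phi+\ln(1/\epsilon) & \text{in rows 2 and 3},\\
\Phi\,(\ln 2N)^{2/3} & \text{in row 4}.
\end{cases}
$$

*Proof.* We begin with the lower bound. Lemmas 4.1 and 4.2 cover rows 1 and 2. Since $Q$ is nondecreasing in $\ell$, it remains to consider $\epsilon\le r\le1/\epsilon$. In this range

$$
\Phi^{3/2}=\min\{r,\sqrt r\}/\epsilon,\qquad\Phi\ge\max\{1,r\}.
$$

If $\Phi<2^{16}$, Lemma 4.2 suffices. If $\ell<4\Phi$, then $\Phi^3\le r/\epsilon^2<4\Phi/(N\epsilon^2)$. In that case $N\Phi\le4/\epsilon^2$, and Lemma 4.1 suffices.

Otherwise apply Lemma 4.3 with $k=\lfloor2^{-16}\Phi\rfloor$ and $m=\lfloor\ell/(4\Phi)\rfloor$. These satisfy

$$
\frac{\ell}{8\Phi}\le m\le\frac N4,\qquad 2km\le\ell,\qquad R\le1+r,\qquad k+1\le2^{-15}\Phi .
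$$

With probability greater than $\delta$, the error is at least

$$
\frac{r}{64\,\Phi\sqrt{2^{-15}\Phi(1+r)}}\ge\frac{2\min\{r,\sqrt r\}}{\Phi^{3/2}}=2\epsilon .
$$

Hence $Q(\epsilon,\delta)>k\lfloor N/4\rfloor\ge cN\Phi$. Together with Lemma 4.1, this proves the lower bound.

For the upper bound in row 1, we use projected stochastic subgradient descent as in [9]. Take $n$ steps of size $(In)^{-1/2}$ from $0$, sampling scenarios $i_t$ uniformly. By (2.1), the sampled subgradients have norm at most $\sqrt I$ in the space of policies. For a minimiser $x_*$, the usual telescoping estimate gives

$$
\sum_{t=1}^n\big[W_{i_t}(x_t^{i_t})-W_{i_t}(x_*^{i_t})\big]\le\sqrt{In}.
$$

Each term lies in $[-2,2]$ and has conditional mean $W(x_t)-W(x_*)$. By the Azuma–Hoeffding inequality, the average iterate has error at most $\sqrt{I/n}+\sqrt{8\ell/n}$ with probability at least $1-\delta$. Thus $C(I+\ell)/\epsilon^2$ queries suffice.

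For the other rows, use Theorem 3.1 and halt the algorithm if it exceeds its stated budget. Put $\kappa_0=9C_0^2I/(\epsilon N)$.

In rows 2 and 3, use averaging sweeps with $\kappa=\kappa_0+\epsilon\Phi$. Since $\Phi^{3/2}\ge r/\epsilon$, we have $\ell/\sqrt{\kappa\epsilon}\le N\Phi$.

In row 4, use screening sweeps with $\kappa=\kappa_0+\epsilon\Phi J^{2/3}$. If $\kappa\ge1$, part (c) applies. Otherwise $r\ge1$ gives

$$\kappa^4\ge\kappa_0\epsilon^3\Phi^3J^2\ge9C_0^2J^2/N .$$

As $J\le3\sqrt N$, it follows that $\kappa^2N\ge C_0J^2$. Part (b) applies, and $\ell J^2/\kappa^2\le N\Phi J^{2/3}$.

In row 5, use part (c) with $\kappa=\kappa_0+1$. In rows 4 and 5, the term $\ln(1/\epsilon)$ is absorbed by $\Phi\ge\epsilon^{-2/3}$. □

### 4.3. Solution verification

The method of [1] combines a deterministic stopping test with a deterministic choice of scenario. The next result prices these two features separately.

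**Corollary 4.1.** *Under the assumptions of Theorem 4.1:*

*(a) A certified policy can be found with $O(I/\epsilon^2+N\ln(1/\epsilon))$ queries in expectation. Every deterministic algorithm needs $\Omega(I/\epsilon^2+N/\epsilon)$ queries in the worst case.*

*(b) There is a single algorithm, independent of $\delta$, that always returns a certified policy and has the following property. For every $\delta$ in rows 2–5, with probability at least $1-\delta$ it makes at most $C\ln^2(N/\epsilon)\,Q(\epsilon,\delta)$ queries.*

*Proof.* For (a), take $\kappa=\kappa_0+\epsilon$ in Theorem 3.1(a) and integrate the tail bound. The deterministic bound is the case $\delta=0$ of Theorem 4.1.

For (b), take $\kappa=\kappa_0+2^j\epsilon$ for $0\le j\le\lceil\log_2(1/\epsilon)\rceil$. For each value, start one copy of the algorithm with each sweep that Theorem 3.1 permits. Let the copies make queries in turn, and stop when any one terminates.

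For any $\delta$ in rows 2–5, round the parameter used in the proof of Theorem 4.1 up to this grid. If it lies beyond the grid, use the last screening copy, which is deterministic and has a smaller parameter. The chosen copy meets the upper bound of Theorem 4.1 to within a constant. Interleaving costs a further factor $O(\ln(1/\epsilon))$. □

An exact stopping test therefore costs, on average, only logarithmically many extra passes over the scenarios. The cost of deterministic sampling depends on the tree. If the last branching factor $N/I$ is at most $1/\epsilon$, a deterministic method is optimal to within a constant at every confidence level. If $N/I$ is much larger than $1/\epsilon$, random sampling keeps an advantage until $\ln(1/\delta)$ reaches $N/\epsilon$, up to logarithmic factors.

These conclusions concern the worst-case number of queries in unrestricted dimension. We have not counted the work of solving the master problems, and our constants are not intended for implementation. Problems of small dimension, or with cuts shared between vertices, may be easier. We do not know whether the two logarithmic losses in Theorem 4.1 are necessary.

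## Appendix A. Proof of Lemma 3.5

Following the idea of [4], we test a candidate on growing samples while slowly relaxing the threshold. Put

$$s=p/(4J),\qquad \nu_j=p/2+2js,\qquad n_j=2^jm .$$

Let $j_*$ be the least $j\ge1$ with $n_j\ge N$. Then $j_*\le J$ and $n_{j_*}\le2N$.

A *trial* chooses a member of the family uniformly. At levels $j=1,\dots,j_*$, it draws $n_j$ fresh samples and rejects the member if their average exceeds $\nu_j-s=\nu_{j-1}+s$. A member that passes every level is returned. New trials are started as long as fewer than $N$ samples have been used. A trial ending at level $j$ uses fewer than $2^{j+1}m\le4N$ samples, so the total is at most $5N$.

Let $\mu$ be the mean of the chosen member. By the multiplicative Chernoff bounds, each of the following has probability at most $\exp(-n_js^2/(3p))\le\exp(-2^{j+1})$:

- passing level $j$ when $\mu\ge\nu_j$;
- failing level $j$ when $\mu\le\nu_{j-1}$.

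Rejection at level $j\ge2$ requires passing level $j-1$ and failing level $j$. Comparing $\mu$ with $\nu_{j-1}$ shows that this has probability at most $\exp(-2^j)$. The same bound holds for $j=1$, since $1/10+e^{-4}<e^{-2}$. Returning a member with $\mu>p$ has probability at most $\exp(-2^{j_*+1})$.

Call a trial *bad* if it rejects its member or returns one with $\mu>p$. Give it weight $Y=2^j$, where $j$ is its last level. Then

$$
\mathbb E\big[e^{Y/4}\mathbf 1_{\text{bad}}\big]\le\sum_{j\ge1}e^{-3\cdot2^j/4}+e^{-7/2}<\frac12 .
$$

If the procedure fails, all of its trials are bad and together they use at least $N$ samples. Their weights then total at least $N/(2m)$. Trials are independent, so Markov's inequality and a sum over the number of trials bound the failure probability by

$$
e^{-N/(8m)}\sum_{n\ge1}2^{-n}=e^{-N/(8m)} .\qquad\square
$$

## References

[1] R. Baucke, A. Downward, and G. Zakeri. A deterministic algorithm for solving multistage stochastic programming problems. Preprint, University of Auckland, 2017.

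[2] D. P. Bertsekas. Incremental gradient, subgradient, and proximal methods for convex optimization: a survey. arXiv:1507.01030, 2015.

[3] D. Davis, D. Drusvyatskiy, L. Xiao, and J. Zhang. From low probability to high confidence in stochastic convex optimization. *Journal of Machine Learning Research*, 22, 2021.

[4] O. Grossman and D. Moshkovitz. Amplification and derandomization without slowdown. In *Proceedings of the 57th IEEE Symposium on Foundations of Computer Science*, 2016.

[5] S. Lacoste-Julien, M. Jaggi, M. Schmidt, and P. Pletscher. Block-coordinate Frank–Wolfe optimization for structural SVMs. In *Proceedings of the 30th International Conference on Machine Learning*, 2013.

[6] G. Lan. Complexity of stochastic dual dynamic programming. *Mathematical Programming*, 191:717–754, 2022.

[7] G. Lan, S. Lee, and Y. Zhou. Communication-efficient algorithms for decentralized and stochastic optimization. *Mathematical Programming*, 180:237–284, 2020.

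[8] V. Leclère. SDDP has polynomial iteration complexity in the horizon. arXiv:2610.12713, 2026.

[9] A. Nemirovski, A. Juditsky, G. Lan, and A. Shapiro. Robust stochastic approximation approach to stochastic programming. *SIAM Journal on Optimization*, 19(4):1574–1609, 2009.

[10] A. S. Nemirovski and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[11] M. V. F. Pereira and L. M. V. G. Pinto. Multi-stage stochastic optimization applied to energy planning. *Mathematical Programming*, 52:359–375, 1991.

[12] R. T. Rockafellar. Augmented Lagrangians and applications of the proximal point algorithm in convex programming. *Mathematics of Operations Research*, 1(2):97–116, 1976.

[13] R. T. Rockafellar and R. J.-B. Wets. Scenarios and policy aggregation in optimization under uncertainty. *Mathematics of Operations Research*, 16(1):119–147, 1991.

[14] A. Ruszczyński. A regularized decomposition method for minimizing a sum of polyhedral functions. *Mathematical Programming*, 35:309–333, 1986.

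[15] S. Shalev-Shwartz and T. Zhang. Stochastic dual coordinate ascent methods for regularized loss minimization. *Journal of Machine Learning Research*, 14:567–599, 2013.

[16] B. P. G. van Parys. A stochastic subgradient method with optimal failure exponent. arXiv:2609.37425, 2026.

[17] B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. In *Advances in Neural Information Processing Systems 29*, 2016. arXiv:1605.08003.

[18] S. Zhang and X. A. Sun. Stochastic dual dynamic programming for multistage stochastic mixed-integer nonlinear optimization. *Mathematical Programming*, 196:935–985, 2022.
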